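\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.85in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\BA}{\boldsymbol{A}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\BC}{\boldsymbol{C}}
\newcommand{\BD}{\boldsymbol{D}}
\newcommand{\BL}{\boldsymbol{L}}
\newcommand{\BO}{\boldsymbol{O}}
\newcommand{\BQ}{\boldsymbol{Q}}
\newcommand{\BR}{\boldsymbol{R}}
\newcommand{\BS}{\boldsymbol{S}}
\newcommand{\BU}{\boldsymbol{U}}
\newcommand{\BV}{\boldsymbol{V}}
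\newcommand{\BX}{\boldsymbol{X}}
\newcommand{\BY}{\boldsymbol{Y}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\BLambda}{\boldsymbol{\Lambda}}
\newcommand{\BOmega}{\boldsymbol{\Omega}}
\newcommand{\BPhi}{\boldsymbol{\Phi}}
\newcommand{\BSigma}{\boldsymbol{\Sigma}}
\newcommand{\hO}{\widehat{\boldsymbol{O}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\BDG}{BDG}

\begin{document}

\title{\bf A Short Proof That Local Geometry Determines Global Landscape in Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal group synchronization asks for $n$ orthogonal $d\times d$ matrices given noisy versions of their pairwise ratios. It is commonly solved through a rank-$p$ Burer-Monteiro factorization of its semidefinite relaxation. Ling proved that if $p\geq(2\kappa-1)d+2$, where $\kappa$ is the condition number of the certificate matrix, then every non-optimal point of the factorized problem has a direction of negative curvature. We give a short deterministic proof of this theorem under the weaker assumption $p\geq \kappa d+2$. The proof selects one vector by the pigeonhole principle, tests the Hessian on $d$ explicit directions, and compares two Rayleigh quotients. As by-products, the method allows any block-diagonal preconditioner, and a variant of it reaches the conjectured sharp threshold $\kappa<2p/(d+1)$ up to an additive constant $3$.
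\end{abstract}

\vskip0.3cm
\textbf{MSC numbers}: 90C26, 90C22, 90C46

\section{Introduction}

In orthogonal group synchronization, one observes the $d\times d$ blocks
\[
\BA_{ij}=\BO_i\BO_j^{\top}+\text{noise},\qquad 1\leq i,j\leq n,
\]
of a symmetric matrix $\BA\in\RR^{nd\times nd}$ and seeks the unknown matrices $\BO_1,\dots,\BO_n$ in the orthogonal group $\Od(d)$. The case $d=1$ covers $\mathbb{Z}_2$-synchronization and community detection, while $d\geq2$ arises in point cloud alignment and robotics. No noise model is needed below: $\BA$ is an arbitrary symmetric matrix and $n\geq 2$.

\paragraph{Convex relaxation and its certificate}
The least squares problem has the semidefinite relaxation (SDR)
\begin{equation}\label{def:sdr}
\min_{\BX\succeq0}~-\lag\BA,\BX\rag\qquad\text{s.t.}\quad \BX_{ii}=\I_d,\quad 1\leq i\leq n.
\end{equation}
Let $\hO\in\Od(d)^{\otimes n}\subset\RR^{nd\times d}$ be a stack of $n$ orthogonal matrices. Then $\hO\hO^{\top}$ is the unique solution of~\eqref{def:sdr} whenever
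\begin{equation}\label{def:cert}
\BL:=\BDG(\BA\hO\hO^{\top})-\BA\succeq0,\qquad \BL\hO=0,\qquad \lambda_{d+1}(\BL)>0.
\end{equation}
Here $\BDG$ symmetrizes the diagonal blocks and sets the other blocks to zero, and $\lambda_k$ is the $k$-th smallest eigenvalue. The matrix $\BL$ is called the certificate, or Laplacian. Its condition number is
\[
\kappa=\kappa(\BL):=\frac{\lambda_{\max}(\BL)}{\lambda_{d+1}(\BL)}\geq1.
\]

\paragraph{Burer-Monteiro factorization}
For large $n$, it is much cheaper to substitute $\BX=\BS\BS^{\top}$ as in~\cite{BM03} and solve
\begin{equation}\label{def:bm}
\min_{\BS\in\St(p,d)^{\otimes n}}~f(\BS):=-\frac12\lag\BA,\BS\BS^{\top}\rag,
\qquad \St(p,d):=\{\BS_i\in\RR^{d\times p}:\BS_i\BS_i^{\top}=\I_d\},
\end{equation}
where $\BS\in\RR^{nd\times p}$ is the stack of $\BS_1,\dots,\BS_n$. This problem is nonconvex. Its landscape is called \emph{benign} if all its local minimizers are global.

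\paragraph{Optimization landscape}
Guarantees for generic $\BA$ require $p$ to grow like $\sqrt n$~\cite{BVB20}. The first guarantees for bounded $p$ tolerated much less noise than the SDR does~\cite{BBV16,L23}. McRae and Boumal~\cite{MB24} showed that $p\geq d+2$ suffices for noiseless measurements on a connected graph. Ling~\cite[Theorems 2.1 and 2.8]{L26a} then proved that under~\eqref{def:cert} and
\begin{equation}\label{eq:ling}
p\geq(2\kappa-1)d+2,
\end{equation}
the landscape is benign, and moreover every non-optimal point, critical or not, has a direction of negative curvature.

Later work improved the threshold for second-order critical points. For $d=1$, following~\cite{MABB25}, Rakoto Endor and Waldspurger~\cite{EW24} obtained the sharp condition $p>\kappa$ by constructing a dual certificate for an auxiliary convex program. McRae~\cite{M25} shortened their proof and introduced a diagonal preconditioner. For general $d$, Ling~\cite{L26b} extended the dual approach and obtained a threshold $\kappa<\alpha_G(p,d)$, where $\alpha_G$ is the value of a further optimization problem.

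The proof in~\cite{L26a} evaluates the Hessian along the random direction of~\cite{MB24},
\begin{equation}\label{eq:random}
\BV_i=\hO_i\BPhi-\BS_i\BPhi^{\top}\hO_i^{\top}\BS_i,\qquad \BPhi\in\RR^{d\times p}\text{ Gaussian}.
\end{equation}
It computes all $n^2$ blocks of $\mathbb{E}\,\BV\BV^{\top}$, which are quartic in $\BS$, and bounds their contribution with the Schur product theorem and a trace inequality. A further lemma compares the resulting quartic quantity with a quadratic one, at the cost of a factor $2$. The improvements in~\cite{EW24,L26b} build on this kind of computation. It is natural to ask:
\begin{equation*}
\text{\em Can one exhibit negative curvature without estimating a quartic expression?}
\end{equation*}

\paragraph{One vector is enough}
We show that one can. Let $\bw$ be a unit vector with $\hO^{\top}\BS\bw=0$, and use in~\eqref{eq:random} only the $d$ matrices $\BPhi$ that have one row equal to $\bw^{\top}$ and the others zero. The positive part of the Hessian is then controlled by the single vector $\BS\bw$, which is linear in $\BS$ and orthogonal to $\ker\BL$. There are $p-d$ orthonormal choices of $\bw$, and one of them carries at most a fraction $1/(p-d)$ of the energy $\lag\BL,\BS\BS^{\top}\rag$. That choice gives the theorem.

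The form~\eqref{eq:random} of the directions is due to~\cite{MB24,L26a}. Testing the Hessian with a null vector of $\BS$ is the classical proof that rank-deficient second-order critical points are optimal~\cite{JBAS10,BVB20}, and a least singular vector plays that role in~\cite{ZFZ22}. For $d=1$, the subspace $\ker(\hO^{\top}\BS)$ appears in~\cite{EW24} as a choice of coordinates. Our contribution is to restrict~\eqref{eq:random} to one low-energy vector of this subspace. This removes the Gaussian moments, the off-diagonal blocks, the Schur product and the comparison lemma, and the factor $2$ disappears with them.

\section{Main theorems}

We write $\lag\BX,\BY\rag=\Tr(\BX\BY^{\top})$, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and Euclidean norms. For a matrix or vector with $nd$ rows, the subscript $i$ selects the $i$-th block of $d$ rows. A \emph{negative curvature direction} at $\BS$ is a tangent vector on which the quadratic form of the Riemannian Hessian of $f$ is negative. A \emph{second-order critical point} is a critical point with no such direction; every local minimizer is one. We state the cases $d=1$ and $d\geq2$ separately, although a single proof covers both.

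\subsection{Theorem for $d=1$}

\begin{theorem}\label{thm:main1}
Let $d=1$, and let~\eqref{def:cert} hold with $\hO=\bx\in\{\pm1\}^n$. If
\[
p\geq\frac{\lambda_{\max}(\BL)}{\lambda_2(\BL)}+2,
\]
then every feasible $\BS$ with $\BS\BS^{\top}\neq\bx\bx^{\top}$ has a negative curvature direction. Hence every local minimizer of~\eqref{def:bm} is global and satisfies $\BS\BS^{\top}=\bx\bx^{\top}$.
\end{theorem}

Since $2\kappa+1\geq\kappa+2$, this contains~\cite[Theorem 2.1]{L26a}. For second-order critical points alone, the condition $p>\kappa$ of~\cite{EW24,M25} is better.

\subsection{Theorem for $d\geq2$}

\begin{theorem}\label{thm:main2}
Let~\eqref{def:cert} hold with $\hO\in\Od(d)^{\otimes n}$. If
\begin{equation}\label{eq:main}
p\geq\frac{\lambda_{\max}(\BL)}{\lambda_{d+1}(\BL)}\,d+2,
\end{equation}
then every feasible $\BS$ with $\BS\BS^{\top}\neq\hO\hO^{\top}$ has a negative curvature direction. Hence every local minimizer of~\eqref{def:bm} is global and satisfies $\BS\BS^{\top}=\hO\hO^{\top}$.
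\end{theorem}

Because $2\kappa-1\geq\kappa$, condition~\eqref{eq:ling} implies~\eqref{eq:main}. We therefore recover all of~\cite[Theorem 2.8]{L26a}, including the case of equality in~\eqref{eq:ling} and the assertion about non-critical points.

Condition~\eqref{eq:main} reads $\kappa\leq(p-2)/d$. This is more restrictive than the condition of~\cite{L26b} when $p$ is close to $d$, but it can be less restrictive for larger $p$. For instance, at $p=11$ and $d=2,3,4,5$ it allows $\kappa$ up to $4.5$, $3$, $2.25$, $1.8$, while~\cite[Table 1]{L26b} gives $4.09$, $2.66$, $2.00$, $1.62$.

We record two by-products of the method. Neither is used to prove the theorems above. The first carries the preconditioning idea of McRae~\cite{M25} over to every $d\geq1$.

\begin{proposition}[\bf Preconditioning]\label{prop:pre}
Let $\BD$ be positive definite and block diagonal with $d\times d$ blocks. Theorems~\ref{thm:main1} and~\ref{thm:main2} remain true with $\kappa(\BL)$ replaced by $\kappa(\BD^{-1/2}\BL\BD^{-1/2})$.
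\end{proposition}

\paragraph{Example: generalized orthogonal Procrustes problem.}
Aligning $n$ noiseless copies of a point cloud $\bar{\BA}\in\RR^{d\times m}$ of rank $d$ leads to $\BA=\BO\BSigma\BO^{\top}$ with $\BSigma=\bar{\BA}\bar{\BA}^{\top}$ and $\hO=\BO$. Here $\kappa(\BL)$ equals the condition number of $\BSigma$, which is large for a nearly flat cloud. The choice $\BD_{ii}=n\BO_i\BSigma\BO_i^{\top}$ gives $\BD^{-1/2}\BL\BD^{-1/2}=\I_{nd}-n^{-1}\BO\BO^{\top}$. Thus $p\geq d+2$ suffices whatever the shape of the cloud.

\vskip0.2cm
The second by-product concerns the sharp threshold. In~\cite[Theorem 2.9 and Conjecture 2.11]{L26b}, Ling constructs a non-optimal second-order critical point with $\kappa=2p/(d+1)$ and conjectures that the landscape is benign for all smaller $\kappa$.

\begin{proposition}[\bf Near-sharp threshold]\label{prop:sharp}
Let $d\geq2$ and let~\eqref{def:cert} hold. If
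\[
\kappa<\frac{2(p-d)}{d+1}-1,\qquad\text{and in particular if}\qquad \kappa\leq\frac{2p}{d+1}-3,
\]
then every second-order critical point of~\eqref{def:bm} satisfies $\BS\BS^{\top}=\hO\hO^{\top}$.
\end{proposition}

The conjectured threshold is therefore correct up to an additive constant that does not depend on $p$ or $d$. We do not know how to remove this constant.

\section{Proofs}

We begin with the standard formulas for the derivatives of $f$. The matrix $\BL+\BA$ is block diagonal, so on the feasible set $f(\BS)$ equals $\frac12\lag\BL,\BS\BS^{\top}\rag$ plus a constant. By~\eqref{def:cert}, the columns of $\hO$ span $\ker\BL$. If $\lag\BL,\BS\BS^{\top}\rag=0$, then $\BS$ is a global minimizer and $\BS=\hO\BQ$ for some $\BQ$. Feasibility gives $\BQ\BQ^{\top}=\I_d$, and so $\BS\BS^{\top}=\hO\hO^{\top}$.

Fix a feasible $\BS$ and put $\BLambda=\BDG(\BL\BS\BS^{\top})$. The diagonal blocks of $\BS\BS^{\top}$ are $\I_d$, so
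\begin{equation}\label{eq:trace}
\lag\BLambda,\BS\BS^{\top}\rag=\Tr\BLambda=\lag\BL,\BS\BS^{\top}\rag=\Tr(\BS^{\top}\BL\BS).
\end{equation}
A matrix $\BV\in\RR^{nd\times p}$ is tangent at $\BS$ when every $\BV_i\BS_i^{\top}$ is skew-symmetric. The Riemannian gradient of $f$ is $(\BL-\BLambda)\BS$, and its Hessian is the quadratic form $\lag\BL-\BLambda,\BV\BV^{\top}\rag$. Indeed, a geodesic with velocity $\BV$ has normal acceleration $\ddot{\BS}_i=\BC_i\BS_i$ with $\BC_i$ symmetric, and differentiating the constraint twice gives $\BC_i=-\BV_i\BV_i^{\top}$. The second derivative of $f$ along it is $\lag\BL,\BV\BV^{\top}\rag+\lag\BL\BS,\ddot{\BS}\rag=\lag\BL-\BLambda,\BV\BV^{\top}\rag$. Thus $\BS$ has no negative curvature direction exactly when
\begin{equation}\label{eq:psd}
\lag\BLambda,\BV\BV^{\top}\rag\leq\lag\BL,\BV\BV^{\top}\rag\qquad\text{for every tangent }\BV.
\end{equation}

\subsection{Proof of Theorems~\ref{thm:main1} and~\ref{thm:main2}}

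The identity in the next lemma is immediate at a critical point, where $\BL\BS=\BLambda\BS$. The lemma is needed only to cover non-critical points.

\begin{lemma}\label{lem:rot}
If $p\geq3$ and~\eqref{eq:psd} holds, then $\BS^{\top}\BLambda\BS=\BS^{\top}\BL\BS$.
\end{lemma}

\begin{proof}
The symmetric matrix $\BR=\BS^{\top}(\BL-\BLambda)\BS$ has trace zero by~\eqref{eq:trace}. For orthonormal eigenvectors $\bu,\bv$ of $\BR$, the direction $\BV=\BS(\bu\bv^{\top}-\bv\bu^{\top})$ is tangent, and~\eqref{eq:psd} gives $\bu^{\top}\BR\bu+\bv^{\top}\BR\bv\geq0$. So the pairwise sums of the eigenvalues of $\BR$ are nonnegative. They add up to $(p-1)\Tr\BR=0$, hence all vanish. As $p\geq3$, this forces $\BR=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:main1} and~\ref{thm:main2}]
Let $d\geq1$ and $p\geq\kappa d+2$, and let $\BS$ satisfy~\eqref{eq:psd}. We must show that $\lag\BL,\BS\BS^{\top}\rag=0$.

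\emph{Choice of a vector.} The kernel of the $d\times p$ matrix $\hO^{\top}\BS$ contains $p-d$ orthonormal vectors. Since $\BS^{\top}\BL\BS\succeq0$ has trace $\Tr\BLambda$, one of them, say $\bw$, satisfies $(p-d)\,\bw^{\top}\BS^{\top}\BL\BS\bw\leq\Tr\BLambda$. The vector $\bz=\BS\bw$ is orthogonal to $\ker\BL$. Together with Lemma~\ref{lem:rot}, this gives
\begin{equation}\label{eq:z}
\Tr\BLambda\geq(p-d)\,\bz^{\top}\BL\bz,\qquad
\bz^{\top}\BLambda\bz=\bz^{\top}\BL\bz\geq\lambda_{d+1}(\BL)\|\bz\|^2.
\end{equation}

\emph{Test directions.} Let $\bo$ range over the $d$ columns of $\hO$. For each $i$, the block $\bo_i$ then ranges over an orthonormal basis of $\RR^d$. For each $\bo$, define
\[
\BV=\bo\bw^{\top}-\BU,\qquad \BU_i=\bz_i\bo_i^{\top}\BS_i.
\]
This direction is tangent because $\BV_i\BS_i^{\top}=\bo_i\bz_i^{\top}-\bz_i\bo_i^{\top}$. From $\BL\bo=0$ and $\|\BU_i\|_F=\|\bz_i\|$ we get
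\begin{equation}\label{eq:upper}
\lag\BL,\BV\BV^{\top}\rag=\lag\BL,\BU\BU^{\top}\rag\leq\lambda_{\max}(\BL)\|\bz\|^2.
\end{equation}
As $\BLambda$ is block diagonal, the left side of~\eqref{eq:psd} involves only the blocks $\BV_i\BV_i^{\top}$, and
\[
\sum_{\bo}\BV_i\BV_i^{\top}
=\sum_{\bo}\Big(\bo_i\bo_i^{\top}-(\bo_i^{\top}\bz_i)(\bo_i\bz_i^{\top}+\bz_i\bo_i^{\top})+\bz_i\bz_i^{\top}\Big)
=\I_d+(d-2)\bz_i\bz_i^{\top}.
\]
Summing~\eqref{eq:psd} over the $d$ directions and using~\eqref{eq:z} and~\eqref{eq:upper}, we obtain
\begin{equation}\label{eq:key}
(p-2)\,\lambda_{d+1}(\BL)\|\bz\|^2
~\leq~\Tr\BLambda+(d-2)\,\bz^{\top}\BLambda\bz
~\leq~ d\,\lambda_{\max}(\BL)\|\bz\|^2 .
\end{equation}

\emph{Conclusion.} If $p>\kappa d+2$, then~\eqref{eq:key} gives $\bz=0$ at once. If $p=\kappa d+2$, it forces equality in~\eqref{eq:upper} for every $\bo$. The columns of $\BU$ then lie in the top eigenspace of $\BL$ and are orthogonal to $\bo$, so again
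\[
\|\bz\|^2=\sum_{\bo}\sum_{i=1}^n(\bo_i^{\top}\bz_i)^2=\sum_{\bo}\bo^{\top}\BU\bw=0.
\]
With $\bz=0$, the chain~\eqref{eq:key} says that $\Tr\BLambda=0$. By~\eqref{eq:trace}, $\lag\BL,\BS\BS^{\top}\rag=0$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:pre} and~\ref{prop:sharp}}

\begin{proof}[\bf Proof of Proposition~\ref{prop:pre}: preconditioning]
Let $\BL_{D}=\BD^{-1/2}\BL\BD^{-1/2}$, whose kernel is spanned by the columns of $\BD^{1/2}\hO$. Repeat the proof above with $\bw$ taken from the kernel of $\hO^{\top}\BD\BS$. Then $\BD^{1/2}\bz$ is orthogonal to $\ker\BL_D$, and $\|\BD^{1/2}\BU\|_F^2=\bz^{\top}\BD\bz$. Hence~\eqref{eq:z}--\eqref{eq:key} hold with the eigenvalues of $\BL_D$ in place of those of $\BL$, and with $\bz^{\top}\BD\bz$ in place of $\|\bz\|^2$. In the case of equality we have $\bo^{\top}\BD\BU=0$ for every $\bo$, and so $\bz^{\top}\BD\bz=\sum_{\bo}\bo^{\top}\BD\BU\bw=0$. The conclusion follows as before.
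\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sharp}: near-sharp threshold]
Rescale $\BA$ so that $\lambda_{d+1}(\BL)=1$ and $\lambda_{\max}(\BL)=\kappa$. For a second-order critical point $\BS$, put
\[
\BY=(\I_{nd}-n^{-1}\hO\hO^{\top})\BS,\qquad v=\|\BY\|_F^2,\qquad E=\Tr\BLambda=\lag\BL,\BY\BY^{\top}\rag\geq v.
\]
Criticality gives $\|\BLambda\|_F=\|\BLambda\BS\|_F=\|\BL\BY\|_F$. The bound $\lambda^2\leq(\kappa+1)\lambda-\kappa$ on $[1,\kappa]$, familiar from the Kantorovich inequality, therefore yields
\begin{equation}\label{eq:kant}
\|\BLambda\|_F^2\leq(\kappa+1)E-\kappa v=v+(\kappa+1)(E-v).
\end{equation}

Let $\bw$ be any unit vector in $\ker(\hO^{\top}\BS)$ and let $\bz=\BS\bw=\BY\bw$, so that $\bz^{\top}\BLambda\bz=\bz^{\top}\BL\bz\geq\|\bz\|^2$. This time we project $\bo\bw^{\top}$ orthogonally onto the tangent space, in the manner of~\cite{MTG20}:
\[
\BV_i=\bo_i\bw^{\top}-\BB_i\BS_i,\qquad \BB_i=\tfrac12(\bo_i\bz_i^{\top}+\bz_i\bo_i^{\top}).
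\]
Summing over the columns $\bo$ of $\hO$, we find
\[
\sum_{\bo}\BB_i^2=\tfrac14\big(\|\bz_i\|^2\I_d+(d+2)\bz_i\bz_i^{\top}\big),\qquad
\sum_{\bo}\bo_i\bz_i^{\top}\BB_i=\tfrac12\big(\|\bz_i\|^2\I_d+\bz_i\bz_i^{\top}\big),
\]
and consequently
\[
\sum_{\bo}\|\BB_i\BS_i\|_F^2=\tfrac{d+1}{2}\|\bz_i\|^2,\qquad
\sum_{\bo}\BV_i\BV_i^{\top}=\big(1-\tfrac34\|\bz_i\|^2\big)\I_d+\tfrac{d-2}{4}\,\bz_i\bz_i^{\top}.
\]
Sum~\eqref{eq:psd} over $\bo$ and bound its right side as in~\eqref{eq:upper}. Since $d\geq2$, this gives
\begin{equation}\label{eq:onew}
E\leq c\,\|\bz\|^2+\frac34\sum_{i=1}^n\|\bz_i\|^2\Tr\BLambda_{ii},\qquad c:=\frac{(d+1)\kappa}{2}-\frac{d-2}{4}>0.
\end{equation}

Now sum~\eqref{eq:onew} over $p-d$ orthonormal choices of $\bw$, and set $t_i=\sum_{\bw}\|\BS_i\bw\|^2$. Then $t_i\leq d$ and $\sum_it_i\leq v$. Moreover,
\[
t_i\Tr\BLambda_{ii}\leq\tfrac12\big(t_i^2+(\Tr\BLambda_{ii})^2\big)\leq\tfrac d2\big(t_i+\|\BLambda_{ii}\|_F^2\big).
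\]
By~\eqref{eq:kant} and $E\geq v$, we conclude that
\begin{align*}
(p-d)E&\leq cv+\frac{3d}{8}\big(v+\|\BLambda\|_F^2\big)\\
&\leq(\kappa+1)\left(\frac{d+1}{2}\,v+\frac{3d}{8}(E-v)\right)
\leq\frac{(\kappa+1)(d+1)}{2}\,E.
\end{align*}
The hypothesis says that $(\kappa+1)(d+1)/2<p-d$. Hence $E=0$ and $\BS\BS^{\top}=\hO\hO^{\top}$.
\end{proof}

\end{document}
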